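\documentclass[11pt]{amsart}
\usepackage{amssymb,amsthm,mathtools,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\let\O\undefined
\DeclareMathOperator{\O}{O}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\SU}{SU}
\DeclareMathOperator{\SL}{SL}
\DeclareMathOperator{\Un}{U}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ad}{ad}
\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\sff}{\mathsf{I\!I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\F}{\mathbb{F}}
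\newcommand{\T}{\mathbb{T}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\kk}{\mathfrak{k}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ex}{\mathbf{E}}

\begin{document}
\title[Minimal isometric models]{Minimal isometric models of nearly balanced Grassmannians and other classical symmetric spaces of large rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that if $k$ is large and $n/k$ is close to $2$, then no open subset of the Grassmannian $\Gr(k,\R^n)$ immerses isometrically in a Euclidean space of dimension less than $\frac12 n(n+1)-1$. In this dimension the model by symmetric orthogonal matrices is the only isometric immersion up to rigid motion, even locally. No equivariance is assumed. The same argument gives the least dimension for all ten classical series of irreducible compact symmetric spaces in large rank, with the three Grassmannian series restricted as above. For seven series, including $\SO(k)\subseteq\R^{k\times k}$, the standard matrix model is the unique optimal one. For $\SU(k)/\SO(k)$, $\SU(k)$, and $\SU(2k)/\Sp(k)$ it is not optimal: we save one dimension by solving Kepler's equation, and in large rank no more can be saved. Under the same restrictions, the noncompact duals require more than $2+\varepsilon$ times their own dimension, for an absolute constant $\varepsilon>0$.
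\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

To compute on a Riemannian manifold one usually places it in a Euclidean space, preferably a small one and preferably without distorting the metric. For the Grassmannian of $k$-planes in $\R^n$, Lai, Lim, and Ye \cite{LLY} advocate the \emph{involution model}
\begin{equation}\label{eq:inv}
\Gr(k,\R^n)\cong\{Q\in\R^{n\times n} : Q^\tp=Q,\; Q^2=I,\; \tr(Q)=2k-n\},
\end{equation}
which lies in an affine space of dimension $\frac12n(n+1)-1$. They find its second fundamental form and then obtain the Riemann curvature from the Gauss equation in one line. Lim and Ye \cite{LY} proved that for $n\ge17$ no $\SO(n)$-\emph{equivariant} embedding has a smaller ambient space. For the least dimension of an \emph{isometric} embedding, their result is only an upper bound.

The goal of this article is to run the calculation in \cite{LLY} backwards. For nearly balanced Grassmannians of large rank we will show that the Riemann curvature at a single point determines the second fundamental form of any isometric immersion whose codimension is at most that of \eqref{eq:inv}. So the involution model is forced by the metric alone.

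Every classical compact symmetric space has a similar matrix model, the \emph{canonical embedding} of Kobayashi \cite{Kob}, and whether these have the least possible dimension is a question that Agaoka and Kaneda have pursued since the 1980s; see \cite{AK84,AK03}. Our argument treats the ten classical series together. The outcome is in Table~\ref{tab:main}.

\begin{table}[h]
\small
\caption{The least dimension $p$ of an isometric immersion, for $k\ge k_0$ and, in rows 1--3, $2k\le n\le(2+\varepsilon)k$. The last column is explained in Section~\ref{sec:note}.}
\label{tab:main}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{rllll}
 & \textsc{space} & \textsc{canonical} & \textsc{least dimension} $p$ & \textsc{blocks} $\mathbb{B}$\\ \hline
1 & $\Gr(k,\R^n)$ & $p$ & $\frac12n(n+1)-1$ & $\R^{k\times(n-k)}$\\
2 & $\Gr(k,\C^n)$ & $p$ & $n^2-1$ & $\C^{k\times(n-k)}$\\
3 & $\Gr(k,\HH^n)$ & $p$ & $2n^2-n-1$ & $\HH^{k\times(n-k)}$\\
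4 & $\SO(k)$ & $p$ & $k^2$ & real skew-symmetric\\
5 & $\Sp(k)$ & $p$ & $4k^2$ & quaternionic skew-Hermitian\\
6 & $\Sp(k)/\Un(k)$ & $p$ & $k(2k+1)$ & complex symmetric\\
7 & $\SO(2k)/\Un(k)$ & $p$ & $k(2k-1)$ & complex skew-symmetric\\
8 & $\SU(k)/\SO(k)$ & $p+1$ & $k(k+1)-1$ & real symmetric\\
9 & $\SU(k)$ & $p+1$ & $2k^2-1$ & complex Hermitian\\
10 & $\SU(2k)/\Sp(k)$ & $p+1$ & $2k(2k-1)-1$ & quaternionic Hermitian
\end{tabular}
\end{table}

Each space carries its symmetric metric, which is unique up to scale. Immersions are smooth, and two of them are \emph{congruent} if they differ by a rigid motion of the ambient space.

\begin{theorem}[Minimal isometric models]\label{thm:main}
There are constants $\varepsilon>0$ and $k_0$ such that the following holds for every space in Table~\ref{tab:main} with $k\ge k_0$ and, in rows 1--3, with $2k\le n\le(2+\varepsilon)k$.
\begin{enumerate}[\upshape (a)]
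\item The space has a real analytic isometric embedding in $\R^p$, and no nonempty open subset of it has an isometric immersion in $\R^{p-1}$.
\item In rows 1--7, every isometric immersion of a connected open subset in $\R^p$ is congruent to the restriction of the canonical embedding. In rows 8--10, there are noncongruent isometric embeddings of the whole space in $\R^p$.
\item If the space has dimension $m$, then no nonempty open subset of its noncompact dual has an isometric immersion in a Euclidean space of dimension at most $(2+\varepsilon)m$.
\end{enumerate}
\end{theorem}

We have not computed $\varepsilon$ and $k_0$. Some restriction is necessary: $\Gr(1,\R^n)$ is locally a sphere, and we will see in Section~\ref{sec:kepler} that the canonical embeddings of $\Gr(3,\R^6)$ and $\SO(6)$ are not locally optimal.

\subsection*{What's new}

Rows 5 and 6 of parts (a) and (b) are due to Agaoka and Kaneda \cite{AK94,AK07a,AK07b}, who do not need large rank. Their lower bounds come from estimating the kernel of $\sff(X,\cdot)$ for a tangent vector $X$, where $\sff$ is the second fundamental form. Such an estimate can never force an ambient dimension greater than $2m$. For $\Gr(k,\R^{2k})$ it gives $2k^2-k$, whereas the answer is $2k^2+k-1$.

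In rows 1, 4, and 8--10 we always have $p>2m$, so $\sff(X,\cdot)$ could be injective for every $X\ne0$. The same is true in all three Grassmannian rows once $n-2k$ is a fixed positive fraction of $k$. To our knowledge the least dimension was not known in large rank for the real and quaternionic Grassmannians, for $\SO(k)$, or for rows 8--10. We have also not found part (c), which applies to the cone $\operatorname{GL}(k,\R)/\O(k)$ of positive definite matrices as well (see Section~\ref{sec:proof}), or the embeddings of rows 8--10 in the literature. Those embeddings are explicit and exist for all $k\ge2$.

The idea is to use tangent vectors of low matrix rank. Such a vector $Y$ commutes with most others, so it behaves almost like the direction of a flat factor. A spectral gap for the isotropy representation then shows that $\sff(Y,\cdot)$ is either almost zero or almost injective, and that the second case can occur in essentially one way. This determines $\sff$ on a subspace of small codimension, and an exact argument recovers the rest.

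We borrow several tools. The kernel estimate in Lemma~\ref{lem:kernel} is a coarse form of the method of \cite{AK94}. Comparing two solutions of the Gauss equation through an indefinite inner product is Moore's method of flat bilinear forms \cite{Moore}. The balancing step in Proposition~\ref{prop:pencil} follows Kempf and Ness \cite{KN79}. The last steps use Chern's theorem on type number \cite{Chern} and Nomizu's uniqueness of the normal connection \cite{Nomizu}.

\section{Notations and conventions}\label{sec:note}

We write $\mathbb{S}^d$ for the real symmetric $d\times d$ matrices, $\langle A,B\rangle=\tr(A^\tp B)$ for the trace inner product, $\|\cdot\|$ for its norm, and $\|\cdot\|_2$ for the spectral norm. We put
\[
[X,Y]=XY-YX,\qquad X\circ Y=XY+YX.
\]
For subspaces, $[\U,\U']$ and $\U\circ\U'$ denote the linear spans of such products. All dimensions are real.

\subsection{Ten involution models}

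Fix a row of Table~\ref{tab:main}. Its last column is a real subspace $\mathbb{B}\subseteq\F^{k\times l}$, where $\F$ is $\R$, $\C$, or $\HH$. Here $l=n-k\ge k$ in rows 1--3 and $l=k$ otherwise. Matrices of size $k+l$ over $\F$ are regarded as real matrices of size $d=(k+l)\dim\F$. Set
\[
Q=\begin{bmatrix}I_k&0\\0&-I_l\end{bmatrix},\qquad
\T=\biggl\{\begin{bmatrix}0&B\\B^*&0\end{bmatrix}:B\in\mathbb{B}\biggr\}\subseteq\mathbb{S}^d,\qquad m=\dim\T.
\]
Consider the block diagonal matrices $\diag(A_1,A_2)$ with no constraint in rows 1--3, with $A_2=\overline{A}_1$ in rows 6--7, and with $A_2=A_1$ in the other rows. Let $\J$ be the Hermitian ones and $\kk$ the skew-Hermitian ones. Then
\[
\T\circ\T\subseteq\J,\qquad \J\circ\T\subseteq\T,\qquad [\T,\T]+[\J,\J]\subseteq\kk,
\]
and the group $K=\exp(\kk)$ acts on $\T$ and $\J$ by conjugation. In rows 8--10 let $E=\begin{bsmallmatrix}0&I\\I&0\end{bsmallmatrix}\in\T$, an involution that commutes with $\T$, $\J$, and $\kk$. In rows 1--7 let $E=0$.

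Every $H\in\J$ is $K$-conjugate to a real diagonal matrix $\diag(h_1,\dots,h_k,h_1',\dots,h_l')$. For such a matrix,
\begin{equation}\label{eq:eig}
X\mapsto H\circ X\quad\text{multiplies the entry $b_{ij}$ of $B$ by } h_i+h_j'.
\end{equation}
Since $\langle H,X\circ Y\rangle=\langle H\circ X,Y\rangle$, it follows that for $k\ge3$,
\[
\N\coloneqq\T\circ\T=\{H\in\J:\langle H,Q\rangle=0\}.
\]

The involutions
\[
\M=\{Q\cos X+\sin X:X\in\T\}\subseteq Q+(\T\oplus Q\N)
\]
form a totally geodesic submanifold of a Grassmannian, with tangent space $\T$ at $Q$. In rows 1--7 this is the canonical embedding \cite{Kob} of the space in the table, and $m+\dim\N=p$. In row 1 it is \eqref{eq:inv}. In rows 8--10, $\M$ is $\Un(k)/\O(k)$, $\Un(k)$, or $\Un(2k)/\Sp(k)$. It is then locally the product of a line with the space in the table, and $m+\dim\N=p+1$.

As in \cite[Theorem~4.3 and Proposition~5.1]{LLY}, the second fundamental form and curvature of $\M$ at $Q$ are
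\[
\sff(X,Y)=-\tfrac12Q(X\circ Y),\qquad \mathsf{Rie}(X,Y,Z,W)=\tfrac14\tr([X,Y][Z,W]).
\]
So twice the second fundamental form of any local isometric immersion of $\M$ is a symmetric bilinear map $\alpha:\T\times\T\to\W$, with $\W$ a Euclidean space, that satisfies the \emph{Gauss equation}
\begin{equation}\label{eq:gauss}
\langle\alpha(X,W),\alpha(Y,Z)\rangle-\langle\alpha(X,Z),\alpha(Y,W)\rangle=\sigma\tr([X,Y][Z,W])
\end{equation}
with $\sigma=1$. For the noncompact dual, $\sigma=-1$. The product $X\circ Y$ is a solution with $\sigma=1$.

\subsection{Asymptotic conventions}\label{sec:asym}

Sections~\ref{sec:lemmas}--\ref{sec:gauss} concern a sequence of models from one row, with $k\to\infty$ and $l/k\to1$. We suppress the index. To avoid passing to subsequences, we take limits along a fixed nonprincipal ultrafilter and assert statements for almost all indices. An estimate that holds for every sequence of choices is uniform in the choice, as one sees by making the worst choice at each index. In every row,
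\begin{equation}\label{eq:dims}
d\asymp k,\qquad m\asymp k^2,\qquad \dim\J=m+o(k^2),\qquad \dim\kk=m+o(k^2).
\end{equation}

A subspace is \emph{small} if its dimension is $o(k^2)$, and \emph{large} if its codimension is $o(k^2)$. A linear map is \emph{negligible} if its rank is $o(k^2)$. A $d\times d$ matrix is \emph{thin} if its rank is $o(k)$. If $Y\in\mathbb{S}^d$ is thin, then
\[
\T_Y\coloneqq\{Z\in\T:YZ=0\}
\]
is large in $\T$, and $Z\mapsto Y\circ Z$ is negligible on $\mathbb{S}^d$. The orthogonal projections of $\mathbb{S}^d$ onto $\T$ and $\J$ are compositions of at most four maps $X\mapsto\frac12(X\pm gXg^\tp)$ with $g\in\O(d)$. They therefore multiply the rank of a matrix by at most $16$.

\section{Matrix lemmas}\label{sec:lemmas}

The first two lemmas are standard; for the first, see \cite{Flanders}.

\begin{lemma}[Maximal rank]\label{lem:maxrank}
If $A$ has maximal rank in a vector space of linear maps, then $B(\ker A)\subseteq\im A$ for every $B$ in that space.
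\end{lemma}
\begin{proof}
The rank of $A+tB$ is constant for small $t$. So any $v\in\ker A$ extends to a smooth curve with $(A+tB)v(t)=0$. Differentiate at $t=0$.
\end{proof}

\begin{lemma}[Generic eigenspaces]\label{lem:generic}
Let $\U\subseteq\mathbb{S}^d$ be a subspace. For almost every $Z\in\U$, each $V\in\U$ compresses to a scalar on each eigenspace of $Z$. In particular, $\dim[\U,\U]\ge\dim\U-d$.
\end{lemma}
\begin{proof}
The number of distinct eigenvalues of $Z$ is the rank of $(\tr Z^{i+j})_{0\le i,j<d}$, so it is maximal for almost every $Z\in\U$. If a compression of $V$ were not scalar, first-order perturbation theory would give $Z+tV$ more distinct eigenvalues for small $t\neq0$. An element of $\U$ that commutes with such a $Z$ is thus a polynomial in $Z$, whence $\dim[Z,\U]\ge\dim\U-d$.
\end{proof}

\begin{lemma}[Thin corrections]\label{lem:thin}
Every large subspace $\U\subseteq\J$ contains a matrix $H$ with $H-I$ thin.
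\end{lemma}
\begin{proof}
Let $\mathbb{A}=\mathbb{A}_0$ be the orthogonal complement of $\U$ in $\J$ and $a=\dim\mathbb{A}$. Inductively choose $v_i\in\R^d$ to maximize $\dim(\mathbb{A}_iv_i)$ and put $\mathbb{A}_{i+1}=\{A\in\mathbb{A}_i:Av_i=0\}$. The numbers $\dim(\mathbb{A}_iv_i)$ sum to at most $a$, so $\dim(\mathbb{A}_iv_i)\le\sqrt a$ for some $i\le\sqrt a$. By Lemma~\ref{lem:maxrank}, applied to the evaluation maps $\mathbb{A}_i\to\R^d$, every $A\in\mathbb{A}_{i+1}$ has image in $\mathbb{A}_iv_i$.

Let $\Pi$ be the orthogonal projection onto the span of $v_0,\dots,v_i$ and $\mathbb{A}_iv_i$. It is thin. If $A\in\mathbb{A}$ and $A\Pi=0$, then $A\in\mathbb{A}_{i+1}$ and $A^2=0$, so $A=0$. The adjoint map $M\mapsto\proj_{\mathbb{A}}(M\Pi)$ is therefore onto $\mathbb{A}$. Choose $M$ with $\proj_{\mathbb{A}}(M\Pi)=\proj_{\mathbb{A}}(I)$ and take $H=I-\proj_{\J}(M\Pi)$.
\end{proof}

\begin{lemma}[Recognizing thin matrices]\label{lem:recog}
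\begin{enumerate}[\upshape (a)]
\item If $H\in\J$ and $X\mapsto H\circ X$ is negligible on $\T$, then $H-tQ$ is thin for some $t\in\R$.
\item If $Z\in\T$ and $\xi\mapsto[\xi,Z]$ is negligible on $\kk$, then $Z-tE$ is thin for some $t\in\R$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), \eqref{eq:eig} gives $h_i+h_j'=0$ for all but $o(k^2)$ pairs. So for some $t$, all but $o(k)$ of the $h_i$ equal $t$ and all but $o(k)$ of the $h_j'$ equal $-t$.

In (b), conjugate $Z$ by $K$ into the standard maximal abelian subspace. Its block $B$ is then diagonal, or block diagonal with $2\times2$ blocks, with real parameters $x_1,\dots,x_r$ and $r\ge\lfloor k/2\rfloor$. The rank of $\xi\mapsto[\xi,Z]$ is the number of positive restricted roots not vanishing at $Z$, counted with multiplicity \cite{Helgason}. These roots include all $x_i-x_j$ with $i<j$, so all but $o(k)$ of the $x_i$ have a common value $t$. In rows 1--7 they also include all $x_i+x_j$, and so $t=0$.
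\end{proof}

\begin{lemma}[Normal directions missed by a large subspace]\label{lem:type}
Let $\U\subseteq\T$ be large and let $\D$ be the orthogonal complement of $\U\circ\U$ in $\N$. Then $\D$ is small. Moreover there are $X_1,\dots,X_5\in\T$ such that $(H^1,\dots,H^5)\mapsto\sum_{i}H^i\circ X_i$ is injective on $\D^5$.
\end{lemma}
\begin{proof}
If $H\in\D$, then $H\circ\U\subseteq\U^\perp$. By Lemma~\ref{lem:recog}(a), $H-t(H)Q$ is thin for some $t(H)$, uniformly in $H$. Since $Q$ is invertible, $t(H)$ is unique and depends linearly on $H$. Since $Q\perp\N$ and $Q\circ\T=0$, we may replace $\D$ by the isomorphic space of the matrices $H-t(H)Q$, which are thin and lie in $\J$.

Take $H_0\in\D$ of maximal rank. By Lemma~\ref{lem:maxrank}, $u^\tp Hv=0$ for all $H\in\D$ and $u,v\in\ker H_0$. Hence $\dim\D\le d\rank H_0=o(k^2)$. After conjugating by $K$, the image of $H_0$ lies in the span of the first $s$ coordinates of $\F^k$ and the first $s$ coordinates of $\F^l$, where $s=o(k)$ is positive and even.

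Index $31$ disjoint groups of $s$ coordinates, both in $\F^k$ and in $\F^l$, by the words of length at most two in the letters $1,\dots,5$. Give the first group the empty word $\varnothing$ and the leftover coordinates the index $\infty$. Joining the two groups with the same index splits every matrix into blocks. For $H\in\D$ we have $H_{v,w}=0$ unless $v=\varnothing$ or $w=\varnothing$.

Let $B_0$ be the $s\times s$ standard symplectic matrix in rows 4, 5, 7, and the identity otherwise. Put $U=\begin{bsmallmatrix}0&B_0\\B_0^*&0\end{bsmallmatrix}$, which is invertible. Let $X_i\in\T$ have the block $U$ in positions $(w,wi)$ and $(wi,w)$ for all words $w$ of length at most one, and zero blocks elsewhere.

Suppose $\sum_iH^i\circ X_i=0$. If $w$ has length two or $w=\infty$, the $(j,w)$ block of this equation reads $UH^j_{\varnothing,w}=0$. The $(\varnothing,ji)$ block reads $H^i_{\varnothing,j}U=0$. The $(\varnothing,i)$ block then reads $H^i_{\varnothing,\varnothing}U=0$. So every $H^i$ is zero.
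\end{proof}

\section{Nearly commuting tangent vectors}\label{sec:commute}

The two propositions in this section turn information about ranks into information about norms by averaging over a Gaussian matrix. If $Z$ is a centered Gaussian vector in $\mathbb{S}^d$ with covariance at most the identity, then
\begin{equation}\label{eq:goe}
\Ex\|Z\|_2^4=O(k^2).
\end{equation}
This follows from the case of identity covariance \cite[Section~4.4]{Vershynin} by Jensen's inequality.

Let $\T_0=\{X\in\T:\langle X,E\rangle=0\}$ and $m_0=\dim\T_0\ge m-1$. For large $k$ the algebra $\kk'=[\kk,\kk]$ is a sum of one or two classical simple algebras of rank at least $\lfloor k/2\rfloor$. Each of them acts nontrivially on $\T_0$, and $\T_0$ is irreducible over $\R$ under $\kk'$. Let $(\xi_a)$ be an orthonormal basis of $\kk'$ and put
\[
\rho_a=\ad(\xi_a)|_{\T_0},\qquad \Phi(S)=\sum\nolimits_a\rho_aS\rho_a^\tp\quad\text{for }S\in\End(\T_0).
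\]
The operator $\Phi$ is self-adjoint, and $\Phi(I)=\kappa I$ for some $\kappa$ by irreducibility.

\begin{lemma}[Spectral gap]\label{lem:gap}
There is a constant $c>0$ such that
\begin{enumerate}[\upshape (a)]
\item $ck\le\kappa=O(k)$;
\item $\langle S,\Phi(S)\rangle\le(\kappa-ck)\|S\|^2$ if $S$ is symmetric and traceless;
\item $\langle S,\Phi(S)\rangle\ge-4\|S\|^2$ for all $S$;
\item $\|\ad(\xi)|_{\T_0}\|^2\ge ck\sum_a\langle\xi,\xi_a\rangle^2$ for all $\xi\in\kk$.
\end{enumerate}
\end{lemma}
\begin{proof}
The Casimir operator $-\sum_a\xi_a^2$ acts on an irreducible module of highest weight $\omega$ by
\[
\gamma(\omega)=\langle\omega,\omega\rangle+\sum_{\mu>0}\langle\omega,\mu\rangle,
\]
where $\mu$ runs over the positive roots. The coroots are matrices with a bounded number of bounded entries, so the lengths of the roots are bounded below. If $\omega\ne0$, then $\omega$ pairs nontrivially with at least $\lfloor k/2\rfloor$ positive roots, and each such pairing is at least $\frac12\langle\mu,\mu\rangle$. So $\gamma(\omega)\ge c_1k$ for a constant $c_1>0$. In particular $\kappa\ge c_1k$. Also $\kappa m_0=\sum_a\|\rho_a\|^2\le 2d\dim\kk$, which gives (a).

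On $\End(\T_0)$ the Casimir operator is $2\kappa-2\Phi$. Invariant symmetric operators are scalar, so a symmetric traceless $S$ is orthogonal to all invariants. This gives (b).

Since $\|\ad(\xi)\|_2\le2\|\xi\|$, the weights of $\T_0$ have length at most $2$. Every highest weight in $\End(\T_0)\cong\T_0\otimes\T_0$ is dominated by a sum $\omega+\omega'$ of highest weights of the complexification of $\T_0$. As $\gamma(\omega+\omega')=2\kappa+2\langle\omega,\omega'\rangle\le2\kappa+8$, we get (c).

Finally, the center and the simple ideals of $\kk$ are mutually orthogonal for the invariant form $\|\ad(\xi)|_{\T_0}\|^2$. On a simple ideal $\kk_i$ this form is $(\kappa_im_0/\dim\kk_i)\|\xi\|^2$, where $\kappa_i\ge c_1k$ is the Casimir eigenvalue of $\kk_i$ on $\T_0$. So (d) follows from \eqref{eq:dims}.
\end{proof}

\begin{proposition}[Expansion]\label{prop:expand}
Let $\U\subseteq\T$ be a subspace such that $\dim[Z,\T]\le\dim\U+o(k^2)$ for all $Z\in\U$. Then $\U$ is small or large.
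\end{proposition}
\begin{proof}
We may assume $\U\subseteq\T_0$. Let $\U^\perp$ be its complement in $\T_0$, and let $Z\in\U$ be as in Lemma~\ref{lem:generic}. The centralizer of $Z$ in $\T_0$ has dimension at least $\dim\U^\perp-o(k^2)$. Those of its elements that have trace zero on each eigenspace of $Z$ form a subspace of codimension at most $d$, and they are orthogonal to $\U$. Hence $V\mapsto[Z,V]$ is negligible on $\U^\perp$. Its squared Frobenius norm is therefore at most $o(k^2)\|Z\|_2^2$. Averaging over a standard Gaussian $Z\in\U$ and using \eqref{eq:goe} gives
\[
\sum\nolimits_{i,j}\|[Z_i,V_j]\|^2=o(k^3)
\]
for orthonormal bases $(Z_i)$ of $\U$ and $(V_j)$ of $\U^\perp$.

Write the orthogonal projection of $\T_0$ onto $\U$ as $\Pi=\tau I+S$, where $\tau=\dim\U/m_0$. Then $\tr S=0$ and $\|S\|^2=\tau(1-\tau)m_0$. By Lemma~\ref{lem:gap}(b),
\begin{equation}\label{eq:delta}
\sum\nolimits_{i,j}\|[Z_i,V_j]\|^2\ge\sum\nolimits_a\|(I-\Pi)\rho_a\Pi\|^2=\langle I-\Pi,\Phi(\Pi)\rangle\ge ck\,\tau(1-\tau)m_0.
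\end{equation}
So $\tau(1-\tau)\to0$.
\end{proof}

The left side of \eqref{eq:delta} is four times the sum of the sectional curvatures between $\U$ and $\U^\perp$. So \eqref{eq:delta} is a lower bound for the lower delta invariant of two complementary dimensions, in the sense of \cite[Section~3.2]{LLY}.

\begin{proposition}[Nearly commuting pairs]\label{prop:pencil}
Let $\Gamma\subseteq\T\oplus\T$ be a subspace of dimension at least $m-o(k^2)$. Suppose that $\ad([Z,Z'])$ is negligible on $\T$ for all $(Z,Z')\in\Gamma$. Then there is a nonzero $(a,b)\in\R^2$ with
\[
\dim\{Z\in\T:(aZ,bZ)\in\Gamma\}\ge\tfrac12m-o(k^2).
\]
\end{proposition}
\begin{proof}
After shrinking $\Gamma$ we may assume that $\Gamma\subseteq\R^2\otimes\T_0$ and that $g=\dim\Gamma=m_0-o(k^2)$. Suppose that $\dim(\Gamma\cap(\ell\otimes\T_0))<g/2$ for every line $\ell\subseteq\R^2$. We will derive a contradiction.

The group $\SL(2,\R)$ acts on $\R^2\otimes\T_0$ and preserves $[Z,Z']$. Let $w$ be the exterior product of a basis of $\Gamma$. For $r\in\SO(2)$,
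\[
\|\diag(e^t,e^{-t})rw\|^2=\sum\nolimits_je^{2t(g-2j)}\|(rw)_j\|^2,
\]
where $(rw)_j$ is the component with $j$ factors from the second copy of $\T_0$. By our assumption $\sum_{j<g/2}\|(rw)_j\|^2$ is positive for every $r$, so it is bounded below on $\SO(2)$. Hence $h\mapsto\|hw\|$ is proper on $\SL(2,\R)$ and attains a minimum. Replace $\Gamma$ by its image under a minimizer, and let $\Pi$ be the orthogonal projection onto $\Gamma$. The first variation gives $\tr\bigl(\Pi(\Sigma_i\otimes I)\bigr)=0$ for $i=1,2$, where
\[
\Sigma_1=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad\Sigma_2=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\]
Expand the symmetric involution $2\Pi-I$ as $I\otimes S_0+\Sigma_1\otimes S_1+\Sigma_2\otimes S_2+J\otimes S_3$. Then $S_1$ and $S_2$ are symmetric and traceless, $\tr S_0=g-m_0=o(k^2)$, and $\sum_{i=0}^3\|S_i\|^2=m_0$. Put $A_a=J\otimes\rho_a$, a symmetric operator. Since $J\Sigma_iJ^\tp=-\Sigma_i$, Lemma~\ref{lem:gap}(a)--(c) gives
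\begin{align*}
2\sum\nolimits_a\|\Pi A_a\Pi\|^2&=\kappa m_0+2\kappa\tr S_0+\sum_{i=0,3}\langle S_i,\Phi(S_i)\rangle-\sum_{i=1,2}\langle S_i,\Phi(S_i)\rangle\\
&\ge(ck-4)m_0-o(k^3).
\end{align*}

Now let $z=(Z,Z')$ be a standard Gaussian vector in $\Gamma$. We have $\langle\xi_a,[Z,Z']\rangle=\pm\frac12\langle A_az,z\rangle$, which has variance $\frac12\|\Pi A_a\Pi\|^2$. By Lemma~\ref{lem:gap}(d), the hypothesis on the rank, and \eqref{eq:goe},
\[
\frac{ck}{2}\sum\nolimits_a\|\Pi A_a\Pi\|^2\le\Ex\|\ad([Z,Z'])|_{\T_0}\|^2\le o(k^2)\,\Ex\bigl(\|Z\|_2^2\|Z'\|_2^2\bigr)=o(k^4).
\]
The two estimates contradict each other because $m_0\asymp k^2$.
\end{proof}

\section{Solutions of the Gauss equation}\label{sec:gauss}

For a linear functional $\lambda$ on $\T$, define
\[
\alpha^\lambda:\T\times\T\to\N,\qquad\alpha^\lambda(X,Y)=(X+\lambda(X)E)\circ(Y+\lambda(Y)E).
\]
This solves \eqref{eq:gauss} with $\sigma=1$, because $E$ commutes with $\T$. In rows 1--7 it is just $X\circ Y$.

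\begin{theorem}[Solutions of low codimension]\label{thm:gauss}
There are constants $\varepsilon>0$ and $k_0$ such that the following holds when $k\ge k_0$ and $k\le l\le(1+\varepsilon)k$. Let $\alpha:\T\times\T\to\W$ be a symmetric bilinear solution of \eqref{eq:gauss}.
\begin{enumerate}[\upshape (a)]
\item If $\sigma=1$, then $\dim\W\ge\dim\N$. If equality holds, then $\alpha=\psi\alpha^\lambda$ for some linear functional $\lambda$ and some linear isometry $\psi:\N\to\W$.
\item If $\sigma=-1$, then $\dim\W>(1+\varepsilon)m$.
\end{enumerate}
\end{theorem}

If the theorem fails, there is a sequence of counterexamples from one row and with one sign, such that $k\to\infty$, $l/k\to1$, and
\begin{equation}\label{eq:codim}
\dim\W\le m+o(k^2).
\end{equation}
We fix such a sequence for the rest of this section. Write $\alpha_X=\alpha(X,\cdot):\T\to\W$. By \eqref{eq:gauss}, the form
\[
F(X,Y,Z,W)=\langle\alpha(X,Y),\alpha(Z,W)\rangle-\sigma\langle X\circ Y,Z\circ W\rangle
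\]
is symmetric in all four arguments.

\begin{lemma}[Kernel estimate]\label{lem:kernel}
For every $Z\in\T$ we have $\rank\alpha_Z\ge\dim[Z,\T]-o(k^2)$.
\end{lemma}
\begin{proof}
Let $\U=\ker\alpha_Z$. By \eqref{eq:gauss}, the subspaces $[Z,\T]$ and $[\U,\U]$ of $\kk$ are orthogonal. So $\dim[Z,\T]+\dim\U-d\le\dim\kk$ by Lemma~\ref{lem:generic}. Now use \eqref{eq:dims}.
\end{proof}

\begin{lemma}[Dichotomy]\label{lem:dich}
If $Y\in\T$ is thin, then $\ker\alpha_Y$ is small or large.
\end{lemma}
\begin{proof}
Let $\U=\ker\alpha_Y\cap\T_Y$. For $Z\in\U$, $V\in\T_Y$, and $W\in\T$,
\[
\langle\alpha(Y,V),\alpha(Z,W)\rangle=F(Y,V,Z,W)=F(Y,Z,V,W)=0.
\]
Thus $\im\alpha_Z$ is orthogonal to $\alpha_Y(\T_Y)$, which has dimension $m-\dim\U-o(k^2)$. By \eqref{eq:codim}, $\rank\alpha_Z\le\dim\U+o(k^2)$. Apply Lemma~\ref{lem:kernel} and Proposition~\ref{prop:expand}.
\end{proof}

\begin{lemma}[Pencils]\label{lem:pencil}
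If $Y,Y'\in\T$ are thin, then $a\alpha_Y+b\alpha_{Y'}$ is negligible for some nonzero $(a,b)\in\R^2$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:dich} we may assume that $\ker\alpha_Y$ is small. Put $\T'=\T_Y\cap\T_{Y'}$ and
\[
\Gamma=\{(Z,Z')\in\T'\oplus\T':\alpha_YZ+\alpha_{Y'}Z'=0\},\qquad
\LL=\{(\alpha_{Y'}V,-\alpha_YV):V\in\T'\}\subseteq\W\oplus\W.
\]
Both have dimension at least $m-o(k^2)$. Give $\W\oplus\W$ the symplectic form $\Omega((u,u'),(v,v'))=\langle u,v'\rangle-\langle u',v\rangle$. The symmetry of $F$ shows that $\LL$ is isotropic. So the restriction of $\Omega$ to the symplectic complement $\LL^\Omega$ has rank $2(\dim\W-\dim\LL)=o(k^2)$.

Fix $(Z,Z')\in\Gamma$. For $V\in\T'$ and $W\in\T$,
\[
\langle\alpha_YV,\alpha_ZW\rangle+\langle\alpha_{Y'}V,\alpha_{Z'}W\rangle=F(Y,Z,V,W)+F(Y',Z',V,W)=0.
\]
Hence $W\mapsto(\alpha_ZW,\alpha_{Z'}W)$ maps $\T$ into $\LL^\Omega$. By \eqref{eq:gauss}, it pulls $\Omega$ back to the form $(W,W')\mapsto\sigma\langle W,[[Z,Z'],W']\rangle$. So $\ad([Z,Z'])$ is negligible on $\T$.

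Proposition~\ref{prop:pencil} now gives $(a,b)\ne0$ such that $\alpha_{aY+bY'}$ has a kernel of dimension at least $\frac12m-o(k^2)$. As $aY+bY'$ is thin, this kernel is large by Lemma~\ref{lem:dich}.
\end{proof}

\begin{lemma}[The solution on a large subspace]\label{lem:large}
We have $\sigma=1$. There are a linear functional $\lambda$ on $\T$ and a large subspace $\U\subseteq\ker\lambda$ such that
\begin{equation}\label{eq:lambda}
F(X,Z,Z',Z'')=\lambda(X)\langle E\circ Z,Z'\circ Z''\rangle\qquad\text{for all }X\in\T,\; Z,Z',Z''\in\U.
\end{equation}
\end{lemma}
\begin{proof}
\textsc{Step 1: A bilinear family of negligible maps.} For $u,v\in\R^d$ let $Y(u,v)=\proj_\T(uv^\tp+vu^\tp)$. These matrices have rank at most $32$ and span $\T$. Lemmas~\ref{lem:dich} and~\ref{lem:pencil} hold for them uniformly. So there is $s=o(k^2)$ such that each $\alpha_{Y(u,v)}$ has rank at most $s$ or at least $m-s$, and any two of them have a nontrivial linear combination of rank at most $s$.

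If they all have rank at most $s$, put $Y_0=0$ and $\mu=0$. Otherwise fix $Y_0$ in the family with $\rank\alpha_{Y_0}\ge m-s$, and choose $\mu(u,v)\in\R$ so that $\alpha_{Y(u,v)}-\mu(u,v)\alpha_{Y_0}$ has rank at most $s$. Since $3s<m-s$, the number $\mu(u,v)$ is unique and bilinear in $(u,v)$. In either case
\[
\widetilde Y(u,v)=Y(u,v)-\mu(u,v)Y_0
\]
is a bilinear family of thin matrices, and each $\alpha_{\widetilde Y(u,v)}$ is negligible. Its span $\widetilde\T$ satisfies $\widetilde\T+\R Y_0=\T$.

\textsc{Step 2: Differentiating the kernel twice.} The map $Z\mapsto F(\widetilde Y(u,v),Z,\cdot,\cdot)$ is negligible, since it vanishes on $\ker\alpha_{\widetilde Y(u,v)}\cap\T_{\widetilde Y(u,v)}$. Choose $(u_0,v_0)$ where its rank is maximal, and let $\U$ be its kernel there. For arbitrary $u,v$ write
\[
\widetilde Y(u_0+xu,v_0+yv)=A+xA_1+yA_2+xyA_3,\qquad A_3=\widetilde Y(u,v).
\]
The rank is constant for small $x,y$. So any $Z\in\U$ extends to a smooth $Z(x,y)$ with
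\[
F(A+xA_1+yA_2+xyA_3,Z(x,y),\cdot,\cdot)=0.
\]
Take the first derivatives at the origin and insert $Z'\in\U$. Since $F(A,\cdot,Z',\cdot)=0$, we get $F(A_i,Z,Z',\cdot)=0$ for $i=1,2$ and all $Z,Z'\in\U$. The mixed second derivative is
\[
F(A_3,Z,\cdot,\cdot)+F(A_1,\partial_yZ,\cdot,\cdot)+F(A_2,\partial_xZ,\cdot,\cdot)+F(A,\partial_x\partial_yZ,\cdot,\cdot)=0.
\]
Inserting $Z',Z''\in\U$ kills the last three terms. Therefore
\begin{equation}\label{eq:tilde}
F(\widetilde\T,\U,\U,\U)=0.
\end{equation}
Replace $\U$ by the large subspace $\U\cap\widetilde\T\cap\T_{Y_0}$. Then $F$ vanishes on $\U$. If $\sigma=-1$, then $F(Z,Z,Z,Z)\ge\|Z\circ Z\|^2>0$ for $Z\ne0$, so we must have $\sigma=1$. If $\widetilde\T=\T$, we are done with $\lambda=0$.

\textsc{Step 3: The remaining direction.} Assume $\widetilde\T\ne\T$, so that $Y_0\notin\widetilde\T$ and $\ker\alpha_{Y_0}$ is small. As $F$ vanishes on $\U$, there is a linear isometry $\varphi:\U\circ\U\to\W$ with $\alpha(Z,Z')=\varphi(Z\circ Z')$ for $Z,Z'\in\U$. By Lemma~\ref{lem:type} and \eqref{eq:codim}, its image is large in $\W$. So
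\[
C=\varphi^\tp\alpha_{Y_0}:\U\to\J
\]
has small kernel and large image. Since $Y_0\circ\U=0$, we have $\langle CZ,Z'\circ Z''\rangle=F(Y_0,Z,Z',Z'')$ for $Z,Z',Z''\in\U$. The symmetry of $F$ gives
\begin{equation}\label{eq:sym}
(CZ)\circ Z'-(CZ')\circ Z\in\U^\perp\qquad\text{for all }Z,Z'\in\U,
\end{equation}
where $\U^\perp\subseteq\T$ is small.

By Lemma~\ref{lem:thin} there is $Z_0\in\U$ with $CZ_0-I$ thin. Putting $Z'=Z_0$ in \eqref{eq:sym}, we see that $Z\mapsto 2Z-Z_0\circ CZ$ is negligible. Let $\U_1\subseteq\U$ be its kernel. For $H=CZ$ and $H'=CZ'$ with $Z,Z'\in\U_1$,
\[
[[H,H'],Z_0]=H\circ(Z_0\circ H')-H'\circ(Z_0\circ H)=2(H\circ Z'-H'\circ Z)\in\U^\perp.
\]
The space $[C\U_1,C\U_1]$ is large in $\kk$ by Lemma~\ref{lem:generic} and \eqref{eq:dims}. So $\xi\mapsto[\xi,Z_0]$ is negligible on $\kk$, and $Z_0-tE$ is thin for some $t$ by Lemma~\ref{lem:recog}(b).

It follows that $2Z=tE\circ CZ$ on a large subspace $\U_2\subseteq\U_1$. In particular $tE\ne0$, so we are in rows 8--10. There $E$ is an involution commuting with $\T$ and $\J$, and so $CZ=\frac1{2t}E\circ Z$ on $\U_2$. Define $\lambda$ by $\lambda(\widetilde\T)=0$ and $\lambda(Y_0)=\frac1{2t}$. With \eqref{eq:tilde}, this proves \eqref{eq:lambda} on $\U_2$.
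\end{proof}

The last ingredient is a classical theorem of Chern \cite{Chern}; see also \cite[Note~17]{KN}. A symmetric bilinear map $\beta:\T\times\T\to\D$ into a Euclidean space has \emph{type number at least three} if there are $V_1,V_2,V_3\in\T$ such that
\[
(H^1,H^2,H^3)\mapsto\sum\nolimits_i\langle H^i,\beta(V_i,\cdot)\rangle\in\T^*
\]
is injective on $\D^3$. Suppose this holds, that $\beta':\T\times\T\to\D'$ is symmetric and bilinear with $\dim\D'=\dim\D$, and that the left side of \eqref{eq:gauss} is the same for $\beta$ and $\beta'$. The theorem says that $\beta'=\psi\beta$ for a linear isometry $\psi:\D\to\D'$.

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
By Lemma~\ref{lem:large} our counterexamples have $\sigma=1$, and so $\dim\W\le\dim\N$. Enlarge $\W$ so that $\dim\W=\dim\N$. It suffices to show that $\alpha=\psi\alpha^\lambda$ and that the values of $\alpha^\lambda$ span $\N$, for then no enlargement took place.

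Take $\lambda$ and $\U$ from Lemma~\ref{lem:large}. Give $\W\oplus\N$ the indefinite inner product $\langle w,w'\rangle-\langle H,H'\rangle$, and let $\delta=(\alpha,\alpha^\lambda):\T\times\T\to\W\oplus\N$. The form
\[
G(X,Y,Z,W)=\langle\delta(X,Y),\delta(Z,W)\rangle
\]
is symmetric in all arguments, and \eqref{eq:lambda} says that $G(\T,\U,\U,\U)=0$.

The span $\LL$ of $\delta(\U,\U)$ is therefore isotropic, and $\delta(\T,\U)\subseteq\LL^\perp$. By Lemma~\ref{lem:type}, $\dim\LL\ge\dim\N-o(k^2)$, so $\LL^\perp/\LL$ is small. Let $b_X:\U\to\LL^\perp/\LL$ be the map induced by $\delta(X,\cdot)$. Choose $X_0\in\T$ for which $b_{X_0}$ has maximal rank. Its kernel $\U'$ is large. Let $X,Y\in\T$ and $Z,Z'\in\U'$. By Lemma~\ref{lem:maxrank}, $b_XZ=b_{X_0}Z_1$ for some $Z_1\in\U$. Hence
\[
G(X,Z,Y,Z')=\langle b_XZ,b_YZ'\rangle=G(X_0,Z_1,Y,Z')=\langle b_{X_0}Z',b_YZ_1\rangle=0.
\]
Thus $G(\T,\T,\U',\U')=0$. This means that there is a linear isometry $\varphi:\U'\circ\U'\to\W$ with
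\[
\langle\alpha(X,Y),\varphi(H)\rangle=\langle\alpha^\lambda(X,Y),H\rangle\qquad\text{for all }X,Y\in\T,\;H\in\U'\circ\U'.
\]
Let $\D$ be the orthogonal complement of $\U'\circ\U'$ in $\N$, and $\D'$ that of $\im\varphi$ in $\W$. They have equal dimensions. The components $\beta=\proj_\D\alpha^\lambda$ and $\beta'=\proj_{\D'}\alpha$ give the same left side in \eqref{eq:gauss}. If $\D=0$ we are done, so assume $\D\neq0$.

It remains to check the type number of $\beta$. Put $\iota(X)=X+\lambda(X)E$, a map of rank at least $m-1$. For $H\in\D$ we have $\langle H,\beta(V,W)\rangle=\langle\iota^\tp(H\circ\iota V),W\rangle$. Lemma~\ref{lem:type} gives a five-dimensional $\mathbb{X}\subseteq\T$ for which $H\otimes X\mapsto H\circ X$ is injective on $\D\otimes\mathbb{X}$. Its composition with $\iota^\tp$ has a kernel of dimension at most one, and $\dim(\mathbb{X}\cap\im\iota)\ge4$. So the composition is injective on $\D\otimes\mathbb{X}'$ for some three-dimensional $\mathbb{X}'\subseteq\mathbb{X}\cap\im\iota$. Take $V_1,V_2,V_3$ to be preimages under $\iota$ of a basis of $\mathbb{X}'$.

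Chern's theorem gives an isometry $\D\to\D'$ taking $\beta$ to $\beta'$. Together with $\varphi$ it gives the required $\psi$. The span of the values of $\alpha^\lambda$ contains $\U'\circ\U'$ and, by the type number condition, projects onto $\D$. So it is all of $\N$.
\end{proof}

\section{Saving one dimension with Kepler's equation}\label{sec:kepler}

The spaces in rows 8--10 have canonical embeddings in dimension $p+1$, one more than the lower bound that Theorem~\ref{thm:gauss} will give. It is the canonical embedding that can be improved.

Let $\mathbb{M}$ be the space of complex symmetric $k\times k$ matrices, of all complex $k\times k$ matrices, or of complex skew-symmetric $2k\times2k$ matrices, respectively. Let $q$ be the size of these matrices, and use the real inner product $\langle A,B\rangle=\operatorname{Re}\tr(A^*B)$. Then $\dim\mathbb{M}=p+1$. The space in the table is the set of unitary matrices in $\mathbb{M}$ of determinant one, or of Pfaffian one in row 10. Let $\M'$ be this set scaled by $q^{-1/2}$, so that it lies in the unit sphere.

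\begin{theorem}[Kepler embeddings]\label{thm:kepler}
Let $k\ge2$. Choose a unit vector $P\in\mathbb{M}$ that is not a multiple of a unitary matrix and has $(\det P)^2\notin\R$. For $z\in\M'$ let $\chi(z)$ be the real solution of
\begin{equation}\label{eq:kepler}
\chi=\langle e^{-i\chi}z,P\rangle.
\end{equation}
Then
\[
f(z)=e^{-i\chi(z)}z-\chi(z)P
\]
is a real analytic isometric embedding of $\M'$ in the hyperplane $P^\perp\cong\R^p$. If $k\ge3$, there is an isometry $g$ of $\M'$ such that $z\mapsto f(gz)$ is not congruent to $f$.
\end{theorem}
\begin{proof}
By the Cauchy--Schwarz inequality $|\tr(P^*z)|<1$ on $\M'$. So \eqref{eq:kepler} is Kepler's equation with eccentricity less than one. Its right side is a contraction in $\chi$, and it has a unique solution, which is analytic in $z$.

Put $w=e^{-i\chi}z$, so that $f=w-\chi P$ is the orthogonal projection of $w$ to $P^\perp$. Since $\det z$ is constant on $\M'$, we have $\langle iz,dz\rangle=0$. Therefore
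\[
\|dw\|^2=\|dz-iz\,d\chi\|^2=\|dz\|^2+d\chi^2,\qquad\|df\|^2=\|dw\|^2-d\chi^2=\|dz\|^2,
\]
and $f$ is an isometric immersion.

Suppose $f(z)=f(\tilde z)$ with $z\ne\tilde z$, and write $\chi,\tilde\chi,w,\tilde w$ for the corresponding values. As $\|f\|^2=1-\chi^2$, we must have $\tilde\chi=-\chi\ne0$. The unitary matrices $A=\sqrt q\,w$ and $\tilde A=\sqrt q\,\tilde w$ then satisfy $\det A\det\tilde A=1$ and $A-\tilde A=2\sqrt q\,\chi P$. Taking determinants in
\[
(A-\tilde A)^*=A^{-1}(\tilde A-A)\tilde A^{-1}
\]
gives $\overline{\det P}=(-1)^q\det P$, contrary to the choice of $P$. So $f$ is injective, and it is an embedding because $\M'$ is compact.

For the last claim, let $z(t)=z(0)e^{itB}$ be a geodesic of $\M'$, where $B$ is Hermitian and traceless. Along it $\ddot w=-w\bigl((B-\dot\chi I)^2+i\ddot\chi I\bigr)$ and $\langle\ddot w,P\rangle=\ddot\chi$. So
\begin{equation}\label{eq:accel}
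\|\ddot f\|^2=q^{-1}\tr(B-\dot\chi I)^4.
\end{equation}
Suppose that $z\mapsto f(gz)$ is congruent to $f$ for every isometry $g$. At a critical point of $\chi$ the value of \eqref{eq:accel} is $q^{-1}\tr B^4$. By homogeneity it has this value at every point. When $\tr B^3=0$ this says $6\dot\chi^2\tr B^2+q\dot\chi^4=0$, that is, $\dot\chi=0$. Such directions span each tangent space, so $\chi$ is constant.

By \eqref{eq:kepler}, $e^{-i\chi}\tr(P^*z)$ then has constant real part on $\M'$. As $\M'$ is invariant under multiplication by $e^{2\pi i/k}$ and $k\ge3$, this forces $\tr(P^*z)=0$ on $\M'$. That is impossible, because $\M'$ spans $\mathbb{M}$ over $\C$.
\end{proof}

Recall that $\Gr(3,\R^6)$ is locally isometric to $\SU(4)/\SO(4)$, and $\SO(6)$ to $\SU(4)$. By Theorem~\ref{thm:kepler} they embed locally in $\R^{19}$ and $\R^{31}$, whereas their canonical embeddings use $\R^{20}$ and $\R^{36}$.

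\section{From the Gauss equation to immersions}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\varepsilon$ and $k_0\ge3$ from Theorem~\ref{thm:gauss}. The embeddings in (a) are the canonical ones in rows 1--7 and those of Theorem~\ref{thm:kepler} in rows 8--10.

By Theorem~\ref{thm:gauss}(a), an isometric immersion of an open subset of $\M$ needs ambient dimension at least $m+\dim\N$. In rows 1--7 this number is $p$. In rows 8--10, a local isometric immersion of $\M'$ in $\R^{p-1}$, multiplied by a line, would give one of $\M$ in $\R^p$. This is impossible as $m+\dim\N=p+1$. So (a) holds. Part (c) follows in the same way from Theorem~\ref{thm:gauss}(b). In rows 8--10 this proves the bound both for the noncompact dual and for its product with a line; in row 8 that product is the cone of positive definite matrices.

In rows 8--10, part (b) is contained in Theorem~\ref{thm:kepler}. In rows 1--7, let $f$ be an isometric immersion of a connected open subset of $\M$ in $\R^p$. Since $E=0$, Theorem~\ref{thm:gauss}(a) gives at each point an isometry $\psi$ from the normal space of the canonical embedding to that of $f$, with $\sff^f=\psi\,\sff$. The values of $\sff$ span the normal space, so $\psi$ is unique and smooth.

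We recall Nomizu's argument \cite{Nomizu} that $\psi$ preserves the normal connections. After identifying the normal bundles by $\psi$, the connections differ by a one-form $\theta$ with skew-symmetric values. The two Codazzi equations show that $\theta_X\sff(Y,Z)$ is symmetric in $X,Y,Z$. Given tangent vectors $X_1,\dots,X_5$, put
\[
h_{45}=\langle\theta_{X_1}\sff(X_2,X_3),\sff(X_4,X_5)\rangle,
\]
and define $h_{ij}$ for every unordered pair by permuting the indices. Skew-symmetry gives $h_{ij}=-h_{uv}$ for disjoint pairs. Hence
\[
h_{45}=-h_{23}=h_{15}=-h_{34}=h_{12}=-h_{45},
\]
and $\theta=0$. By the uniqueness part of the fundamental theorem for submanifolds \cite[Chapter~VII]{KN}, $f$ is congruent to the restriction of the canonical embedding.
\end{proof}

\section{Conclusion}

For nearly balanced Grassmannians of large rank, the involution model cannot be improved by giving up equivariance, or even by asking only for a chart. Among isometric models of its size it is the only one. The proof depends on the matrix structure of the model: the rank of a tangent vector tells us how close it is to commuting with the others.

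\subsection*{Future work}

Our argument requires the codimension to be close to the dimension, as in \eqref{eq:codim}. It says nothing about $\Gr(k,\R^n)$ when $n/k$ is far from $2$, and we do not know the largest ratio for which the involution model remains optimal. Nor does it give the least admissible $k_0$, which must exceed $3$ in row 1 and $6$ in row 4. For the noncompact duals we have only a lower bound. Finally, it would be interesting to classify all optimal immersions in rows 8--10. Theorem~\ref{thm:gauss} determines their second fundamental forms up to the functional $\lambda$, so what remains is to solve the Codazzi and Ricci equations for $\lambda$.

\end{document}
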